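# A Short Convergence Proof for Distributed Heavy-Ball Optimization with Different Constraint Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper revisits the distributed heavy-ball algorithm of Zhou, Ma, Zou and Margellos, which minimizes a sum of possibly non-smooth convex functions over an intersection of local constraint sets. As in their work, the sets are compact and convex with a common interior point, and the time-varying network is connected over windows of fixed length. Its weight matrices are doubly stochastic, with all diagonal and all non-zero entries at least $\eta>0$. We give a short, self-contained proof of their convergence theorem and of their rate theorem. The proof rests on one sum of squares, which compares the new estimate of each agent with the previous estimates of its neighbours. This sum absorbs the momentum term, controls the disagreement, and bounds the subgradient tracker, so that no products of weight matrices are needed. For every momentum parameter $0\le\beta<\eta/3$, a range containing the original one, the iterates converge to a common minimizer if the step-sizes are square-summable but not summable. With step-sizes $\sigma/\sqrt{k+1}$, their weighted running averages attain the rate $\mathcal O(\ln k/\sqrt k)$ in objective value and disagreement.**

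***Index Terms*— Distributed optimization, heavy-ball momentum, subgradient tracking, time-varying networks, Lyapunov analysis.**

## I. Introduction

MOMENTUM methods add a multiple of the previous displacement to each gradient step. The idea is due to Polyak [1], and Xin and Khan [2] combined it with gradient tracking for smooth, strongly convex problems over networks. The analysis is harder when the objectives are non-smooth and each agent projects onto its own constraint set. The projections can then pull the agents apart by an amount that is not proportional to the step-size, so consensus and optimality have to be studied together.

For algorithms without momentum, different constraint sets were considered in [3]. General time-varying networks were treated by proximal minimization in [4] and by subgradient averaging in [5]. Zhou, Ma, Zou and Margellos [6] then introduced momentum and subgradient tracking into this setting. Their main theorem [6, Theorem 4.1] gives convergence of all agents to one minimizer for sufficiently small momentum, and its companion [6, Theorem 4.2] gives a rate. The proof follows [4], [5]. It starts from the geometric convergence of products of stochastic matrices [7], bounds the disagreement by a convolution of past residuals, and inserts three estimates of this convolution into a descent inequality. We know of no other proof of these theorems. The more recent papers [8] and [9] address other settings, namely momentum under a coupling resource constraint and gradient tracking for smooth objectives.

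A separate line of work studies consensus through the decrease of a quadratic function [10], [11]. We show that a version of this approach involving two consecutive iterations fits directly with the Lyapunov sequence of Alvarez and Attouch [12] for inertial methods, and removes most of the analysis in [6]. Table I compares the two proofs.

TABLE I: Ingredients of the two proofs, for $N\ge2$ agents, window length $T$ and weight bound $\eta$.

| | Proof in [6] | This paper |
|---|---|---|
| Network estimate | Geometric mixing bound, imported | Cauchy–Schwarz along one path |
| Convolution estimates | Three, of which two are imported | None |
| Error terms in the descent inequality | Six | One |
| Passage to the limit | Imported lemma on sequences | Direct |
| Momentum threshold | Below $\eta^{2(N-1)T}/(288N^3)$ | $\eta/3$ |

The contributions are the following.

1) We prove both theorems of [6] under their assumptions, using four short lemmas. The only outside tools are the variational inequality for projections, the Cauchy–Schwarz inequality, and elementary facts on convexity and compactness.
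2) The same proof covers every $\beta\in[0,\eta/3)$. This range depends on the problem and the network only through $\eta$. The step-sizes need not be monotone.

Section II states the problem and Section III recalls the algorithm. Section IV contains the theorems and their proofs. Section V evaluates the momentum range on an example, and Section VI concludes.

*Notation:* The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Bold letters denote stacked vectors: $\mathbf u(k)=(u_1(k),\dots,u_N(k))$, and $\mathbf y=(y,\dots,y)$ for a single point $y\in\mathbb R^n$. The projection $p=\mathcal P_{\mathcal Y}[w]$ onto a closed convex set $\mathcal Y$ satisfies the variational inequality $\langle p-w,p-y\rangle\le0$ for all $y\in\mathcal Y$.

## II. Constrained Optimization

### A. Problem Set-Up

Each agent $i\in\mathcal N=\{1,\dots,N\}$ holds a convex function $f_i:\mathbb R^n\to\mathbb R$ and a set $\mathcal X_i\subset\mathbb R^n$.

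*Problem 1:*
$$
\min_x\ f(x)=\sum_{i=1}^N f_i(x)\qquad\text{subject to}\quad x\in\mathcal X=\bigcap_{i=1}^N\mathcal X_i. \tag{1}
$$

*Assumption 2.1:*

(i) Every $\mathcal X_i$ is compact and convex, and $\mathcal X$ contains a closed ball with centre $\bar x$ and radius $\rho>0$.

(ii) All subgradients of the $f_i$ at points of $\mathcal H=\operatorname{conv}(\bigcup_i\mathcal X_i)$ have norm at most $L$.

Thus each $f_i$ is $L$-Lipschitz on $\mathcal H$, and the optimal value $f^*$ is attained. We write $D$ for the diameter of $\mathcal H$.

### B. The Heavy-Ball Term

If $b,a,a^+$ are three consecutive iterates, the heavy-ball method uses the term $\beta(a-b)$ in computing $a^+$. To estimate its effect on the distance to a point $y$, we start from the identity
$$
2\langle a-b,a-y\rangle=\|a-y\|^2-\|b-y\|^2+\|a-b\|^2. \tag{2}
$$
Adding $2\langle a-b,a^+-a\rangle\le\|a-b\|^2+\|a^+-a\|^2$ gives, as in [12],
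$$
2\langle a-b,a^+-y\rangle\le\|a-y\|^2-\|b-y\|^2+2\|a-b\|^2+\|a^+-a\|^2. \tag{3}
$$

## III. Distributed Heavy-Ball Algorithm

### A. Communication Framework

At iteration $k\ge0$, agent $i$ assigns a weight $A_{ij}(k)\ge0$ to agent $j$. Let $\mathcal G(k)$ be the undirected graph on $\mathcal N$ that joins $i$ and $j$ when $A_{ij}(k)>0$ or $A_{ji}(k)>0$.

*Assumption 3.1:* There are an integer $T\ge1$ and a number $\eta\in(0,1)$ such that:

(i) for every $k\ge1$, the union of $\mathcal G(k),\dots,\mathcal G(k+T-1)$ is connected;

(ii) for every $k\ge1$, all diagonal entries and all non-zero entries of $A(k)$ are at least $\eta$;

(iii) for every $k\ge0$, each row and each column of $A(k)$ sums to one.

In [6], each link of a fixed connected graph must be active at least once in any $T$ consecutive iterations. This implies item (i).

### B. The Algorithm

**Algorithm 1** (Zhou, Ma, Zou and Margellos [6]). Choose any $x_i(-1),x_i(0)\in\mathbb R^n$ and set $s_i(0)=g_i(0)\in\partial f_i(x_i(0))$. For $k\ge0$, each agent computes
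$$
x_i(k+1)=\mathcal P_{\mathcal X_i}\Big[\sum_{j}A_{ij}(k)x_j(k)-\alpha(k)s_i(k)+\beta\big(x_i(k)-x_i(k-1)\big)\Big], \tag{4a}
$$
$$
s_i(k+1)=\sum_jA_{ij}(k)s_j(k)+g_i(k+1)-g_i(k), \tag{4b}
$$
where $g_i(k+1)$ is any element of $\partial f_i(x_i(k+1))$.

Here $\alpha(k)\ge0$ is the step-size, $\beta$ is the momentum parameter, and (4b) is the dynamic average consensus scheme of [13]. Whatever the initial points, $x_i(k)\in\mathcal X_i$ and $\|g_i(k)\|\le L$ for all $k\ge1$. In particular, the sequence $\mathbf x(k)$ is bounded.

### C. Relation to Existing Analyses

Write $z_i(k)=\sum_jA_{ij}(k)x_j(k)$. The sum of squares on which our proof is built splits as
$$
\sum_{i,j}A_{ij}(k)\|x_i(k+1)-x_j(k)\|^2=\sum_i\|x_i(k+1)-z_i(k)\|^2+\sum_{i,j}A_{ij}(k)\|x_j(k)-z_i(k)\|^2. \tag{5}
$$
The proof in [6] keeps the first term on the right and loses the second through Jensen's inequality. It must then recover both the disagreement and the displacement $\mathbf x(k+1)-\mathbf x(k)$ from the whole history of the first term. The second term is, up to normalization, the decrement that Nedić and Liu [11, Lemmas 2 and 3] bound by a path argument in their study of consensus. Path arguments of this kind are classical for Markov chains [14].

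We leave the sum unsplit. Its terms with $i=j$ are then the squared displacements that appear in (3), and its other terms tie neighbouring agents together.

Three further ingredients are borrowed, and are proved below in the form needed. The sequence $W$ in Lemma 4.4 and the factor $1/3$ come from [12]. The feasible point in Lemma 4.3 is a variant of the construction in [3]–[6], which goes back to [15]. The final passage to the limit is the usual quasi-Fejér argument [16].

## IV. Convergence Analysis

We first state the two theorems, then prove four lemmas, and finally deduce the theorems from the last of these.

### A. Statement of Main Results

*Assumption 4.1:* The step-sizes $\alpha(k)\ge0$ satisfy $\sum_k\alpha(k)=\infty$ and $\sum_k\alpha(k)^2<\infty$.

**Theorem 4.1:** *Let Assumptions 2.1, 3.1 and 4.1 hold, and let $0\le\beta<\eta/3$. Then Problem 1 has a minimizer $x^*$ such that the iterates of Algorithm 1 satisfy*
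$$
\lim_{k\to\infty}\|x_i(k)-x^*\|=0\qquad\text{for all }i\in\mathcal N.
$$

The rate concerns the running averages
$$
\widehat x_i(k)=\frac1{S(k)}\sum_{r=1}^k\alpha(r)x_i(r),\qquad S(k)=\sum_{r=1}^k\alpha(r). \tag{6}
$$

**Theorem 4.2:** *Let Assumptions 2.1 and 3.1 hold, let $0\le\beta<\eta/3$, and take $\alpha(k)=\sigma/\sqrt{k+1}$ with $\sigma>0$. Then*
$$
\max_{i,j}\|\widehat x_i(k)-\widehat x_j(k)\|=\mathcal O\Big(\frac{\ln k}{\sqrt k}\Big),\qquad
\Big|\sum_{i=1}^Nf_i(\widehat x_i(k))-f^*\Big|=\mathcal O\Big(\frac{\ln k}{\sqrt k}\Big).
$$

*Remark:* These statements contain Theorems 4.1 and 4.2 of [6], which assume $0<\beta<1/(18\eta_1+9)$. The constant $\eta_1$ is specified, for $N\ge2$, in [6, Lemmas 4.2 and 4.4]. Its formula shows that $\eta_1\ge4N^3\lambda^2$, where
$$
\lambda=\frac{2(1+\eta^{-(N-1)T})}{1-\eta^{(N-1)T}}>2\eta^{-(N-1)T}.
$$
Hence
$$
\frac1{18\eta_1+9}<\frac{\eta^{2(N-1)T}}{288N^3}<\frac\eta3. \tag{7}
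$$

### B. Mathematical Preliminaries

Assumptions 2.1 and 3.1 are in force throughout. For any sequences $u_i(k)\in\mathbb R^n$, $i\in\mathcal N$, define
$$
\begin{aligned}
E_u(k)&=\sum_{i,j}A_{ij}(k)\|u_i(k+1)-u_j(k)\|^2,\\
\delta_u(k)&=\operatorname{diam}\{u_i(t):\ i\in\mathcal N,\ k\le t\le k+T\}.
\end{aligned}
$$

**Lemma 4.1:** *Let $\kappa=N(T+1)/\eta$. For all $k\ge1$ and $y\in\mathbb R^n$,*
$$
2\sum_i\Big\langle u_i(k+1)-\sum_jA_{ij}(k)u_j(k),\ u_i(k+1)-y\Big\rangle=\|\mathbf u(k+1)-\mathbf y\|^2-\|\mathbf u(k)-\mathbf y\|^2+E_u(k), \tag{8}
$$
$$
\delta_u(k)^2\le\kappa\sum_{t=k}^{k+T-1}E_u(t). \tag{9}
$$

*Proof:* Take $a=u_i(k+1)$ and $b=u_j(k)$ in (2), multiply by $A_{ij}(k)$, and sum over $i,j$. Since $A(k)$ is doubly stochastic, this gives (8).

For (9), form an undirected graph on the $N(T+1)$ pairs $(i,t)$ with $k\le t\le k+T$. For $k\le t<k+T$, join $(j,t)$ to $(i,t+1)$ whenever $A_{ij}(t)>0$, and give this edge the length $\|u_i(t+1)-u_j(t)\|$. By Assumption 3.1(ii), the squared lengths of all edges add up to at most $\eta^{-1}\sum_{t=k}^{k+T-1}E_u(t)$.

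The positive diagonal entries connect all pairs that belong to the same agent, so the graph is connected by Assumption 3.1(i). Any two vertices are therefore joined by a path of fewer than $N(T+1)$ distinct edges. The triangle and Cauchy–Schwarz inequalities along this path give (9). ∎

We apply Lemma 4.1 first to the tracker.

**Lemma 4.2:** *We have $\sum_is_i(k)=\sum_ig_i(k)$ for all $k\ge0$, and $M=\sup_{i,k}\|s_i(k)\|$ is finite.*

*Proof:* The first claim follows by induction, on summing (4b) over $i$.

Fix $k\ge1$ and put $\delta=\delta_s(k)$. By the first claim, the mean of $s_1(k),\dots,s_N(k)$ has norm at most $L$. Hence $\|s_i(t)\|\le L+\delta$ for all $i$ and $k\le t\le k+T$. Use (8) with $u=s$ and $y=0$ at each time $t=k,\dots,k+T-1$. By (4b), its left-hand side is
$$
2\sum_i\langle g_i(t+1)-g_i(t),s_i(t+1)\rangle\le4NL(L+\delta).
$$
Summing over $t$ and applying (9), we obtain
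$$
\|\mathbf s(k+T)\|^2-\|\mathbf s(k)\|^2\le4NTL(L+\delta)-\delta^2/\kappa .
$$
The right-hand side is negative once $\delta$ exceeds some constant $R$ independent of $k$. If instead $\delta\le R$, then $\|\mathbf s(k+T)\|\le\sqrt N(L+R)$. In both cases
$$
\|\mathbf s(k+T)\|\le\max\{\|\mathbf s(k)\|,\ \sqrt N(L+R)\},
$$
and boundedness follows by induction in steps of $T$. ∎

From now on we write $E=E_x$ and $\delta=\delta_x$. For $k\ge1$, set
$$
v(k)=\frac{\rho\,x_1(k)+\delta(k)\,\bar x}{\rho+\delta(k)},\qquad \Delta(k)=f(v(k))-f^*.
$$

**Lemma 4.3:** *Let $\mu=1+D/\rho$ and $C=N\mu(M+2L)$. For every $k\ge1$ we have $v(k)\in\mathcal X$, so that $\Delta(k)\ge0$, and*
$$
\|x_i(t)-v(k)\|\le\mu\,\delta(k)\qquad\text{for } i\in\mathcal N,\ t\in\{k,k+1\}. \tag{10}
$$
*Moreover, every minimizer $x^*$ satisfies*
$$
\langle\mathbf s(k),\mathbf x(k+1)-\mathbf x^*\rangle\ge\Delta(k)-C\delta(k). \tag{11}
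$$

*Proof:* We omit the argument $k$. If $\delta=0$, then $v=x_i\in\mathcal X_i$ for every $i$. Otherwise, for every $i$,
$$
v=\frac{\rho}{\rho+\delta}\,x_i+\frac{\delta}{\rho+\delta}\Big(\bar x+\frac\rho\delta(x_1-x_i)\Big).
$$
The point in parentheses lies within distance $\rho$ of $\bar x$, so $v\in\mathcal X_i$ by convexity. Since $\|v-x_1\|\le D\delta/\rho$ and $\|x_i(t)-x_1\|\le\delta$, we also obtain (10).

Next, $\sum_is_i=\sum_ig_i$ shows that the left-hand side of (11) equals
$$
\sum_i\Big[\langle s_i,x_i(k+1)-v\rangle+\langle g_i,v-x_i\rangle+\langle g_i,x_i-x^*\rangle\Big].
$$
By (10), the first two terms in the bracket add up to at least $-(M+L)\mu\delta$. By the subgradient inequality and (10), the third is at least $f_i(x_i)-f_i(x^*)\ge f_i(v)-f_i(x^*)-L\mu\delta$. Summing over $i$ gives (11). ∎

We now apply Lemma 4.1 to the iterates. Given a minimizer $x^*$, define
$$
V(k)=\|\mathbf x(k)-\mathbf x^*\|^2,\qquad d(k)=\|\mathbf x(k)-\mathbf x(k-1)\|,
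$$
$$
W(k)=V(k)-\beta V(k-1)+2\beta d(k)^2.
$$

**Lemma 4.4:** *Let $0\le\beta<\eta/3$ and $c=1-3\beta/\eta>0$, and let the step-sizes be non-negative. For every minimizer $x^*$ and every $k\ge1$,*
$$
W(k+1)+cE(k)+2\alpha(k)\Delta(k)\le W(k)+2C\alpha(k)\delta(k). \tag{12}
$$
*Furthermore, there is a constant $B$ such that, for all $K\ge1$,*
$$
\sum_{k=1}^K\Big[\delta(k)^2+\alpha(k)\delta(k)+\alpha(k)\Delta(k)\Big]\le B\Big(1+\sum_{k=1}^K\alpha(k)^2\Big). \tag{13}
$$

*Proof:* Apply the variational inequality to the projection (4a) with $y=x^*\in\mathcal X_i$, multiply by two, and sum over $i$. By (8), the result is
$$
V(k+1)-V(k)+E(k)+2\alpha(k)\langle\mathbf s(k),\mathbf x(k+1)-\mathbf x^*\rangle\le2\beta\langle\mathbf x(k)-\mathbf x(k-1),\mathbf x(k+1)-\mathbf x^*\rangle .
$$
By (3), the right-hand side is at most $\beta\,[V(k)-V(k-1)+2d(k)^2+d(k+1)^2]$. Using (11) on the left and rearranging, we get
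$$
W(k+1)+E(k)-3\beta d(k+1)^2+2\alpha(k)\Delta(k)\le W(k)+2C\alpha(k)\delta(k).
$$
The terms of $E(k)$ with $i=j$ show that $\eta\,d(k+1)^2\le E(k)$. This proves (12).

The sequences $W$ and $E$ are bounded because $\mathbf x(k)$ is bounded. In the rest of this proof, $\mathcal O(1)$ denotes a quantity bounded independently of $K$. Each time belongs to at most $T$ of the sums in (9), so
$$
\sum_{k=1}^K\delta(k)^2\le\kappa T\sum_{k=1}^{K+T-1}E(k)=\kappa T\sum_{k=1}^KE(k)+\mathcal O(1).
$$
With $\gamma=c/(2\kappa T)$, summing (12) therefore gives
$$
\sum_{k=1}^K\big[2\gamma\delta(k)^2+2\alpha(k)\Delta(k)\big]\le\mathcal O(1)+\sum_{k=1}^K2C\alpha(k)\delta(k)\le\mathcal O(1)+\sum_{k=1}^K\Big[\gamma\delta(k)^2+\frac{C^2}{\gamma}\alpha(k)^2\Big].
$$
Subtracting $\gamma\sum_{k=1}^K\delta(k)^2$ bounds the sums of the first and third terms in (13). The middle term is at most $(\alpha(k)^2+\delta(k)^2)/2$, and (13) follows. ∎

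### C. Proof of Main Results

*1) Proof of Theorem 4.1:* By (13) and Assumption 4.1, the series $\sum\delta(k)^2$, $\sum\alpha(k)\delta(k)$ and $\sum\alpha(k)\Delta(k)$ converge. Hence $\delta(k)\to0$, and $\liminf_k\Delta(k)=0$ because $\sum\alpha(k)=\infty$. Since $\mathcal X$ is compact and $f$ is continuous, some subsequence $v(k_m)$ converges to a minimizer $x^*$.

Define $V$ and $W$ using this minimizer. By (10), both $\mathbf x(k_m)$ and $\mathbf x(k_m+1)$ tend to $\mathbf x^*$, so $W(k_m+1)\to0$. For every $k>k_m$, inequality (12) gives
$$
W(k)\le W(k_m+1)+2C\sum_{t>k_m}\alpha(t)\delta(t).
$$
The right-hand side tends to zero as $m\to\infty$, and so $\limsup_kW(k)\le0$. Finally, $V(k)\le W(k)+\beta V(k-1)$ implies
$$
\limsup_kV(k)\le\beta\limsup_kV(k).
$$
As $V$ is bounded and non-negative and $\beta<1$, we conclude that $V(k)\to0$. ∎

*2) Proof of Theorem 4.2:* Let
$$
\widehat v(k)=\frac1{S(k)}\sum_{r=1}^k\alpha(r)v(r)\in\mathcal X,\qquad
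\varepsilon(k)=\frac{B}{S(k)}\Big(1+\sum_{r=1}^k\alpha(r)^2\Big).
$$
Convexity, (10) and (13) give
$$
\|\widehat x_i(k)-\widehat v(k)\|\le\mu\,\varepsilon(k),\qquad 0\le f(\widehat v(k))-f^*\le\varepsilon(k).
$$
By the triangle inequality and the Lipschitz continuity of the $f_i$ on $\mathcal H$,
$$
\|\widehat x_i(k)-\widehat x_j(k)\|\le2\mu\,\varepsilon(k),\qquad
\Big|\sum_if_i(\widehat x_i(k))-f^*\Big|\le(1+NL\mu)\,\varepsilon(k).
$$
For $\alpha(k)=\sigma/\sqrt{k+1}$ we have $S(k)\ge\sigma k/\sqrt{k+1}$ and $\sum_{r=1}^k\alpha(r)^2\le\sigma^2\ln(k+1)$. Thus $\varepsilon(k)=\mathcal O(\ln k/\sqrt k)$. ∎

## V. Case Study

The communication network in the district cooling example of [6, Section V-B] has $N=6$ agents and two alternating groups of links with weight $1/2$. Thus $T=2$ and $\eta=1/2$. By (7), the momentum threshold proved in [6] is below
$$
\frac{2^{-20}}{288\cdot6^3}<2\times10^{-11}
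$$
on this network. For any problem on the same network that satisfies Assumption 2.1, Theorems 4.1 and 4.2 allow every $\beta\in[0,1/6)$.

## VI. Conclusion

We gave a self-contained proof of the convergence and rate theorems of [6] under their assumptions, and enlarged the admissible momentum range to $0\le\beta<\eta/3$. The simplification comes from keeping the full sum of squares $E(k)$ that the projection step provides. Its diagonal terms absorb the momentum, and its sum over one connectivity window controls the disagreement. We do not claim that the threshold $\eta/3$ is optimal. Finding the exact threshold, and treating weights that are not doubly stochastic, are natural next questions.
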